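\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\it #1.}\ }
\newcommand{\symbreak}{\mbox{\sc SymBreak}}
\newcommand{\valsymbreak}{\mbox{\sc ValSymBreak}}
\newcommand{\doublelex}{\mbox{\sc DoubleLex}}
\newcommand{\solve}{\mbox{\sc Solve}}
\newcommand{\lex}{\leq_{\rm lex}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\stp}{\mathit{stop}}
\newcommand{\view}{\mathit{view}}

\title{Propagating Lex-Leader Constraints for Variable and Value Symmetries Is Fixed-Parameter Tractable\\ in the Number of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bessiere {\it et al.} proved that complete propagation of the lex-leader
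constraints for $k$ value symmetries is fixed-parameter tractable in $k$.
We remove the restriction to value symmetries. Each of the $k$ symmetries
may permute the variables and, at the same time, apply a separate
permutation to the values of each variable. The parameter is still $k$
alone, and the domains may be arbitrarily large. The proof has two parts.
We first cut every domain down to a number of values that depends only on
$k$. We then decide any $k$ lexicographic constraints over small domains by
divide and conquer, using Ramsey's theorem to limit the branching. The
resulting dependence on $k$ is fourfold exponential. We also show that when
the symmetries form a group of value symmetries, complete propagation takes
quasi-polynomial time, and is not polynomial unless $FPT=W[2]$.
\end{abstract}

\section{Introduction}

The standard way to break a set $\Sigma$ of symmetries statically is the
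lex-leader method \cite{crawford}. For each $\sigma\in\Sigma$, we demand
that an assignment be lexicographically no larger than its image under
$\sigma$. Often $\Sigma$ is a short list, such as a set of generators
\cite{aloul}. Solvers usually propagate these constraints one at a time,
which misses some pruning. Propagating their conjunction completely is
NP-hard, both for value symmetries \cite{walsh07} and for variable
symmetries on 0/1 variables \cite{knw}.

In their study of the parameterized complexity of global constraints,
Bessiere, Hebrard, Hnich, Kiziltan, Quimper and Walsh proved that for value
symmetries this problem is fixed-parameter tractable in $k=|\Sigma|$
\cite[Theorem~7]{bessiere}. Their propagator uses an automaton with $2^k$
states. It relies on the fact that a value symmetry never compares one
variable with another. To our knowledge, no such result was known for
arbitrary sets of variable symmetries, even on 0/1 variables.

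We prove fixed-parameter tractability for any set of symmetries that permute
the variables and the values of each variable. With $n$ variables and $d$
values, domain consistency can be enforced in $O(f(k)\,n^4d^2)$ time
(Theorem~\ref{thm:main}). This covers value symmetries, variable symmetries,
their compositions, and the permutations of literals used in SAT solving, in
any combination. Our function $f$ is fourfold exponential, so the theorem
settles the parameterized complexity of the problem but does not supply a
practical propagator. We also return to the setting of Bessiere
{\it et al.} If $\Sigma$ is a whole group of value symmetries, their factor
$2^k$ can be replaced by $k^{\log_2 k+O(1)}$, but there is no polynomial
algorithm unless $FPT=W[2]$ (Theorem~\ref{thm:group}).

\section{Formal background}

We have variables $X_1,\ldots,X_n$, each with a domain $\dom(X_i)$ contained
in a set $V$ of $d$ integers. An \emph{assignment} $x$ chooses a value
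$x_i\in\dom(X_i)$ for every $i$. To enforce \emph{domain consistency} on a
constraint is to delete from each domain exactly those values that the
variable takes in no solution. A problem with parameter $k$ is
\emph{fixed-parameter tractable} (in $FPT$) if its running time is a
computable function of $k$ times a fixed polynomial in the input size. We
use two standard hardness results: with the solution size as parameter,
clique is $W[1]$-complete and hitting set is $W[2]$-complete \cite{df}.

In this paper, a \emph{symmetry} $\sigma$ consists of a permutation $\theta$
of $\{1,\ldots,n\}$ and permutations $\pi_1,\ldots,\pi_n$ of $V$, all given
as tables. It acts by
\[ \sigma(x)_i=\pi_i(x_{\theta(i)}). \]
It is a \emph{value symmetry} if $\theta$ is the identity and the $\pi_i$
are all equal. It is a \emph{variable symmetry} if every $\pi_i$ is the
identity. Maps that exchange the roles of variables and values, like a
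quarter turn in the usual model of $n$-queens, are not of this form. The
global constraint $\symbreak(\Sigma,[X_1,\ldots,X_n])$ holds for $x$ iff
$x\lex\sigma(x)$ for every $\sigma\in\Sigma$. For value symmetries, it is
the constraint \valsymbreak\ of \cite{bessiere}. We do not assume that
$\Sigma$ is a group. Nor do we assume that it preserves the domains, since
these shrink during search.

It helps to have a more general notation. A \emph{comparison} is a pair
$(\phi(X_u),\psi(X_v))$, where $\phi$ and $\psi$ are injective maps from the
domains to the integers, given as tables. We allow $u=v$. An assignment $x$
\emph{wins}, \emph{ties} or \emph{loses} the comparison according as
$\phi(x_u)$ is less than, equal to or greater than $\psi(x_v)$. A
\emph{row} is a sequence of comparisons, and a \emph{system} is a set of
rows. Variables may be repeated freely within and between rows, and we
assume that each variable occurs somewhere.

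We end every row with an extra comparison that is always won, using a new
variable with a single value. We can then define $\stp_r(x)$ as the first
position of row $r$ that $x$ does not tie. We say that $x$ \emph{satisfies}
row $r$ if it wins at that position. A row is thus a lexicographic ordering
constraint. In particular, \symbreak\ is a system with one row for each
symmetry, whose $i$th comparison is $(X_i,\pi_i(X_{\theta(i)}))$.

\section{An example}

Let $X_1$ to $X_4$ have domain $\{0,1\}$, and let $X_5=1$ and $X_6=0$. Take
the variable symmetries $(1\,2)(3\,4)(5\,6)$ and $(1\,3)(2\,4)(5\,6)$. The
first allows $X_1X_2X_3X_4$ to be $01{*}{*}$, $0001$ or $1101$. The second
allows $0{*}1{*}$, $0001$ or $1011$. Each constraint on its own is domain
consistent, yet their conjunction excludes $X_1=1$.

Two natural attempts at complete propagation fail to be fixed-parameter
tractable. The first is to scan $X_1$ to $X_n$ with an automaton, as for
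value symmetries. Suppose $n$ is even and the only symmetry reverses a
sequence of 0/1 variables. A word $y$ of length $n/2$ followed by the
reverse of a word $z$ is a solution iff $y\lex z$. The automaton must
therefore distinguish all $2^{n/2}$ first halves. The second attempt is to
guess where each row stops. This leaves only equations and $k$ inequalities,
but there are $(n+1)^k$ guesses. Our algorithm searches the same space of
guesses while visiting very little of it.

\section{Small domains}

We begin by removing the dependence on the domain size. Every row of
\symbreak\ has the same left-hand side, $X_1,\ldots,X_n$. As a result, each
value in the lexicographically least solution is either dictated by an
earlier value, or is the least value that meets a few conditions.

\begin{theorem}\label{thm:small}
Let $k=|\Sigma|\geq 1$ and $\delta=k!\,4^{k2^k}$. In $\delta^{O(1)}nd$ time
we can compute sets $C(v)\subseteq\dom(X_v)$ of size at most $\delta$ such
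that, if $\symbreak(\Sigma,[X_1,\ldots,X_n])$ has a solution, then it has a
solution $x$ with $x_v\in C(v)$ for all $v$.
\end{theorem}
\myproof
Number the symmetries $\sigma_1,\ldots,\sigma_k$, where
$\sigma_t(x)_i=\pi_{t,i}(x_{\theta_t(i)})$. Given a variable $X_v$, put
$\ell_t=\theta_t^{-1}(v)$ and $\rho_t=\pi_{t,\ell_t}$. In row $t$, the
variable $X_v$ occurs only on the left at position $v$, and on the right as
$\rho_t(X_v)$ at position $\ell_t$. Let $E=\{t \mid \ell_t<v\}$. The
\emph{type} of a value $a$ lists the sign of $\rho_t(a)-a$ for each $t$ with
$\ell_t=v$. There are at most $3^k$ types. All of this notation depends on
$v$.

\step{The least solution}
Let $x$ be the lexicographically least solution, and let $p_t=\stp_t(x)$.
We claim that for each $v$:
\begin{enumerate}
\item[(a)] if $t\in E$ and $\ell_t<p_t$, then $x_v=\rho_t^{-1}(x_{\ell_t})$;
\item[(b)] if there is no such $t$, then $x_v$ is the least $a\in\dom(X_v)$
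that has the type of $x_v$ and has $x_{\ell_t}<\rho_t(a)$ for every $t\in E$
with $\ell_t=p_t$.
\end{enumerate}
Part (a) says that $x$ ties position $\ell_t$. In part (b), the value $x_v$
meets the conditions. Suppose that some $a<x_v$ does too, and let $y$ be $x$
with $x_v$ replaced by $a$. Consider any row $t$.
\begin{itemize}
\item If $\ell_t=v$, then $x$ and $y$ have the same outcome at every
position, since $a$ and $x_v$ have the same type.
\item If $\ell_t<v$, then $p_t\leq\ell_t$, and nothing changes before
position $\ell_t$. So $y$ still stops and wins at $p_t$. When $p_t=\ell_t$,
this uses the condition $x_{\ell_t}<\rho_t(a)$.
\item If $\ell_t>v$, then nothing changes before position $v$. When $p_t<v$,
the row remains satisfied. Otherwise $y$ ties every position before $v$. As
$\theta_t(v)\neq v$, we have $a<x_v\leq\sigma_t(x)_v=\sigma_t(y)_v$, so $y$
wins at $v$.
\end{itemize}
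Thus $y$ is a smaller solution than $x$, a contradiction.

\step{Candidate values}
We define sets $C_j(v)$ for $1\leq j\leq k+1$ by induction on $v$. If $E$
contains some $t\geq j$, we take the largest one and put
$C_j(v)=\rho_t^{-1}(C_j(\ell_t))$. Otherwise $C_j(v)$ consists of two kinds
of values:
\begin{itemize}
\item the members of $\rho_t^{-1}(C_t(\ell_t))$, for each $t\in E$;
\item for each type, each $S\subseteq E$ and each choice of
$c_t\in C_t(\ell_t)$ for $t\in S$, the least $a\in\dom(X_v)$ of that type
with $c_t<\rho_t(a)$ for all $t\in S$, if there is one.
\end{itemize}
Suppose the numbering is such that $p_1\leq\cdots\leq p_k$, and put
$p_{k+1}=n+1$. We show by induction on $v$ that $v\leq p_j$ implies
$x_v\in C_j(v)$. In the first case of the definition, we have
$\ell_t<v\leq p_j\leq p_t$. Hence $x_{\ell_t}\in C_j(\ell_t)$, and (a)
applies. In the second case, the induction hypothesis gives
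$x_{\ell_t}\in C_t(\ell_t)$ for every $t\in E$ with $\ell_t\leq p_t$. Then
$x_v$ is a value of the first kind if (a) applies, and of the second kind if
(b) does. In particular, $x_v\in C_{k+1}(v)$ for all $v$.

\step{Size}
Let $M_j=4^{k2^{j-1}}$. We show that $|C_j(v)|<M_j$, again by induction on
$v$. The first case is immediate. In the second, all members of $E$ are less
than $j$. Put $M=\prod_{t<j}M_t=M_j/4^k$. Then
$\prod_{t\in E}(1+|C_t(\ell_t)|)\leq M$. So there are at most $M-1$ values
of the first kind and at most $3^kM$ of the second. The total is less than
$4^kM=M_j$.

Since we do not know the right numbering, we let $C(v)$ be the union of
$C_{k+1}(v)\cap\dom(X_v)$ over all $k!$ numberings. Each candidate is found
in $O(kd)$ time.
\myqed

\section{Mixing assignments}

We now turn to general systems. Our main tool builds an assignment that
behaves like $a$ in some rows and like $b$ in others, with the help of a
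third assignment $a'$. The \emph{mix} of $a$, $a'$ and $b$ is the assignment
$x$ given by
\[ x_u=\begin{cases} b_u & \mbox{if } a_u=a'_u,\\
                     a_u & \mbox{otherwise.}\end{cases} \]
This is the ternary discriminator of universal algebra \cite{pixley}. Note
that $x_u=a_u$ whenever $a'_u=b_u$. The mix of three solutions need not be a
solution, but a small amount of information is enough to control it.

For assignments $y$ and $w$, the \emph{view} $\view_r(y\,|\,w)$ records the
two values that $y$ gives to the variables at position $\stp_r(w)$ of row
$r$, together with the sign of $\stp_r(y)-\stp_r(w)$. We record a value by
its rank in the variable's initial domain. If domains have size at most
$\delta$, there are at most $3\delta^2$ possible views.

\begin{theorem}\label{thm:mix}
Let $x$ be the mix of $a$, $a'$ and $b$, and let $r$ be a row.
\begin{enumerate}
\item[(i)] If $a$, $a'$ and $b$ all tie a comparison, then so does $x$.
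\item[(ii)] If $\stp_r(a)\leq\stp_r(b)$ and
$\view_r(a'\,|\,a)=\view_r(b\,|\,a)$, then $\stp_r(x)=\stp_r(a)$, and $x$
satisfies row $r$ iff $a$ does.
\item[(iii)] If $\stp_r(b)\leq\stp_r(a)$ and
$\view_r(a\,|\,b)=\view_r(a'\,|\,b)$, then $\stp_r(x)=\stp_r(b)$, and $x$
satisfies row $r$ iff $b$ does.
\end{enumerate}
\end{theorem}
\myproof
(i) Let the comparison be $(\phi(X_u),\psi(X_v))$. Since $a$ and $a'$ tie it
and both maps are injective, $a_u=a'_u$ iff $a_v=a'_v$. So $x$ takes both
values from $b$ or both from $a$.

(ii) Let $p=\stp_r(a)$. The equality of signs gives $\stp_r(a')\geq p$. By
(i), $x$ ties every position before $p$. On the variables at position $p$,
the assignments $a'$ and $b$ agree, so $x$ agrees with $a$.

(iii) Let $p=\stp_r(b)$. Again $\stp_r(a')\geq p$, and $x$ ties every
position before $p$. On the variables at position $p$, the assignments $a$
and $a'$ agree, so $x$ agrees with $b$.
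\myqed

\section{Divide and conquer}

Cut each of the $k$ rows into $B$ segments. This divides the possible stops
into $B^k$ boxes, and recursing into all of them would gain nothing. Before
entering a box, we therefore run a test that only involves problems with one
row fewer. If too many boxes pass the test, the assignments found along the
way can be mixed into a solution in a box that we have already refuted. For
a suitable $B$, fewer than $B^2$ boxes can pass, however large $k$ is.

\begin{theorem}\label{thm:system}
Given a system of $k$ rows, each with at most $m$ comparisons, over domains
of size at most $\delta$, we can find a solution or report that there is
none in $O(g(k,\delta)\,m^3)$ time. For $\delta\geq2$, we may take
$g(k,\delta)=2^{2^{2^{O(k\log\delta)}}}$.
\end{theorem}
\myproof
We count the extra final comparison in $m$. Put
\[ c=k^2(3\delta^2)^{2k},\qquad R=3\cdot c!,\qquad B=2kR. \]
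We use Ramsey's theorem in the following form \cite{gg}: if the pairs from a
set of size $3\cdot c!$ are coloured with $c$ colours, then there are three
elements whose three pairs have the same colour.

\step{Subproblems}
A \emph{subproblem} $P$ specifies a subset of each domain, a non-empty
interval $I_r$ of positions in each row $r$, and a set $A$ of \emph{active}
rows. An assignment $x$ from these smaller domains \emph{solves} $P$ if
\begin{itemize}
\item $\stp_r(x)\geq\min I_r$ for every row $r$, and
\item for every $r\in A$, we have $\stp_r(x)\in I_r$ and $x$ satisfies row
$r$.
\end{itemize}
We write $P-s$ for $P$ with row $s$ made inactive. Any solution of $P$
solves $P-s$. The original system is the subproblem with full domains, full
intervals and all rows active.

\step{The algorithm}
The procedure $\solve(P,h)$ takes a subproblem whose active intervals have
length at most $B^h$. It returns a solution or fails. We start with
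$h=\lceil\log_B m\rceil$.

If $h=0$ or $A=\emptyset$, then $P$ just asks us to tie some given
comparisons and to win at most $k$ others. The variables in the latter form
a strong backdoor, and we try their at most $\delta^{2k}$ instantiations.
Consider the graph on the variables whose edges are the required ties. By
injectivity, the value of one variable determines the values in its whole
connected component. So we try at most $\delta$ values for each component.

Otherwise, we cut each active interval into at most $B$ non-empty segments
of length at most $B^{h-1}$, numbered from left to right starting at 1. A
\emph{box} $Q=(Q_r)_{r\in A}$ selects a segment number in each active row.
We identify it with the subproblem obtained from $P$ by replacing each
active interval with the selected segment.

The call keeps its own set $W$ of assignments, called \emph{witnesses},
which is initially empty. For $w\in W$ and $r\in A$, we call position
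$\stp_r(w)$ a \emph{cut} of row $r$, and we call the variables at that
position \emph{marked}. The \emph{pieces} of an active row are its single
cuts and the maximal runs of positions that contain no cut. A \emph{cell}
$K$ selects a piece of each active row, and a value for each marked variable
from its domain in $P$. The subproblem $Q\cap K$ is obtained from $Q$ by
fixing the marked variables to these values and intersecting each active
interval with the selected piece. We ignore $K$ if one of these
intersections is empty.

We go through the boxes $Q$ in lexicographic order, and do the following for
each.
\begin{enumerate}
\item For every cell $K$ defined by the current $W$, and every $s\in A$,
call $\solve((Q\cap K)-s,\,h-1)$. We say that $Q$ is \emph{promising} if
there is a cell for which all $|A|$ calls succeed.
\item If $Q$ is promising, choose one such cell. For each $s\in A$, let
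$w(Q,s)$ be the assignment returned for this cell and $s$, and add it to
$W$. Then call $\solve(Q,h-1)$. If it succeeds, return its solution.
\end{enumerate}
If we run out of boxes, we fail.

\step{Correctness}
We use induction on $h$. An assignment solves $P$ iff it solves some box. If
$x$ solves a box $Q$, then the values and stops of $x$ determine a cell $K$
such that $x$ solves $(Q\cap K)-s$ for all $s\in A$. So if $Q$ is reached,
it is promising and step 2 succeeds. This proves correctness. It also shows
that \emph{when a box is reached, no earlier box has a solution}.

\step{Few boxes are promising}
The \emph{level} of a box $Q$ is $\sum_{r\in A}Q_r$. We claim that a call
finds fewer than $R$ promising boxes on each level.

Suppose that it finds $R$ on one level. Consider two of them, $Q$ and a
later box $Q'$. They are distinct and have the same level, so we can choose
rows $s$ and $t$ with $Q'_s<Q_s$ and $Q_t<Q'_t$. Colour the pair with $s$,
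$t$ and the views
\[ \view_r(w(Q',s)\,|\,w(Q,s)) \quad\mbox{and}\quad
   \view_r(w(Q,s)\,|\,w(Q',t)) \qquad\mbox{for all } r\in A. \]
There are at most $c$ colours. So there are three boxes $Q$, $Q'$, $Q''$, in
this order, whose pairs all have the same colour. Let $s\neq t$ be the rows
in this colour, and put
\[ a=w(Q,s),\qquad a'=w(Q',s),\qquad a''=w(Q'',s),\qquad b=w(Q'',t). \]
Compare the colour of $(Q,Q'')$ with those of $(Q,Q')$ and $(Q',Q'')$. For
all $r\in A$, we get
\begin{equation}\label{eq:views}
\view_r(a'\,|\,a)=\view_r(a''\,|\,a),\qquad
\view_r(a\,|\,b)=\view_r(a'\,|\,b).
\end{equation}
In row $s$, the assignment $b$ stops inside segment $Q''_s$, whilst $a$ does
not stop before the later segment $Q_s$. In row $t$, the assignment $a$
stops inside segment $Q_t$, whilst neither $b$ nor $a''$ stops before the
later segment $Q''_t$. Thus
\begin{equation}\label{eq:stops}
\stp_s(b)<\stp_s(a),\qquad \stp_t(a)<\stp_t(b),\qquad
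\stp_t(a)<\stp_t(a'').
\end{equation}

Now $a''$ and $b$ come from the same cell, and $a$ was already in $W$ when
that cell was formed. So for each $r\in A$, they agree on the variables at
position $\stp_r(a)$ of row $r$. If $r\notin\{s,t\}$, they also stop in the
same piece, so their stops compare in the same way with the cut $\stp_r(a)$.
If $r=t$, both stop after this cut by (\ref{eq:stops}). Hence
$\view_r(a''\,|\,a)=\view_r(b\,|\,a)$ for $r\neq s$, and (\ref{eq:views})
gives
\begin{equation}\label{eq:left}
\view_r(a'\,|\,a)=\view_r(b\,|\,a)\qquad\mbox{for all } r\in A\setminus\{s\}.
\end{equation}

Let $x$ be the mix of $a$, $a'$ and $b$. Its values lie in the domains of
$P$. By Theorem~\ref{thm:mix}(i), we have $\stp_r(x)\geq\min I_r$ in every
row. Now let $r\in A$.
\begin{itemize}
\item If $\stp_r(a)\leq\stp_r(b)$, then $r\neq s$ by (\ref{eq:stops}). So
$a$ satisfies row $r$, and Theorem~\ref{thm:mix}(ii) applies by
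(\ref{eq:left}).
\item If $\stp_r(b)<\stp_r(a)$, then $r\neq t$ by (\ref{eq:stops}). So $b$
satisfies row $r$, and Theorem~\ref{thm:mix}(iii) applies by
(\ref{eq:views}).
\end{itemize}
In both cases, $x$ satisfies row $r$ and stops at the smaller of $\stp_r(a)$
and $\stp_r(b)$. For $r\neq s$, this position lies in segment $Q_r$ or an
earlier one. For $r=s$, it lies in segment $Q''_s<Q_s$. So $x$ solves a box
that comes strictly before $Q$. This is impossible, since $Q$ was reached.
The claim follows.

\step{Running time}
There are at most $kB$ levels, so a call finds at most $kBR=B^2/2$ promising
boxes. It therefore holds at most $kB^2$ witnesses and marks at most
$2k^2B^2$ variables. The number of calls that it makes in step 1 is then at
most
\[ G=k\,B^k\,\delta^{2k^2B^2}(2kB^2+1)^k . \]
Let $T(\alpha,h)$ be the largest number of nodes in the recursion tree of a
call with $\alpha$ active rows. We have $T(0,h)=T(\alpha,0)=1$, and
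otherwise
\[ T(\alpha,h)\leq 1+\tfrac12B^2\,T(\alpha,h-1)+G\,T(\alpha-1,h-1). \]
Since $B^2/2+2\leq B^2$, induction on $h$ gives
$T(\alpha,h)\leq G^\alpha B^{2h}$. At the root, $B^h\leq Bm$. So there are
at most $G^kB^2m^2$ calls in all. The system has at most $2km$ variables,
and the work done within one call is $G^{O(1)}m$. Finally, for $\delta\geq2$
we have $c=2^{O(k\log\delta)}$, $B=2^{c^{O(1)}}$ and $G^k=2^{B^{O(1)}}$,
which gives the bound on $g$.
\myqed

Theorem~\ref{thm:system} applies to any $k$ lexicographic ordering
constraints, however they share variables. For general systems, the domain
size cannot be dropped from the parameter unless $FPT=W[1]$. So the special
form of \symbreak\ used in Theorem~\ref{thm:small} matters.

\begin{theorem}\label{thm:hard}
With unbounded domains, deciding whether a system of $k$ rows has a solution
is $W[1]$-hard in $k$.
\end{theorem}
\myproof
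Suppose we seek a clique of size $q$ in a simple graph whose vertices are
integers. List the ordered pairs $e=(e_1,e_2)$ of adjacent vertices, and
give them distinct numbers $\nu(e)\in\{1,\ldots,L-1\}$ for a suitable $L$.
Take variables $Y_1,\ldots,Y_q$ ranging over the vertices, and variables
$Z_{ij}$ for $i<j$ ranging over these pairs. The map $\psi(e)=Le_1+\nu(e)$
is injective. The two inequalities $LY_i\leq\psi(Z_{ij})\leq L(Y_i+1)$ hold
iff the first vertex of $Z_{ij}$ is $Y_i$, and each is a row of length one.
Two similar rows say that the second vertex is $Y_j$. The resulting
$4\binom{q}{2}$ rows have a solution iff the clique exists.
\myqed

\section{Symmetry breaking}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be any set of $k$ symmetries of the form
$\sigma(x)_i=\pi_i(x_{\theta(i)})$. Domain consistency on
$\symbreak(\Sigma,[X_1,\ldots,X_n])$ can be enforced in $O(f(k)\,n^4d^2)$
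time, where $f(k)=2^{2^{2^{2^{O(k)}}}}$. In particular, the problem is
fixed-parameter tractable in $k$.
\end{theorem}
\myproof
To test whether a value $a$ of $X_i$ occurs in a solution, we replace
$\dom(X_i)$ by $\{a\}$ and apply Theorem~\ref{thm:small}. If some $C(v)$ is
empty, there is no solution. Otherwise we have an equisatisfiable system of
$k$ rows of length $n+1$ over domains of size at most $\delta$, where
$\log\delta=O(k2^k)$. Theorem~\ref{thm:system} decides it. One test takes
$O(f(k)(nd+n^3))$ time, and there are at most $nd$ tests.
\myqed

On 0/1 variables, we can skip Theorem~\ref{thm:small}, and the dependence on
$k$ falls to triply exponential.

\section{Groups of value symmetries}

When $\Sigma$ contains only value symmetries, the automaton of Bessiere
{\it et al.} is far faster than Theorem~\ref{thm:main}. Its bound can still
be improved when $\Sigma$ is the whole group, which is the choice that
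leaves one solution in each symmetry class. The upper bound below comes from
the known description of value symmetry breaking by stabilizers
\cite{getree,puget}, together with a count of subgroups.

\begin{theorem}\label{thm:group}
If $\Sigma$ is a group of $k\geq2$ value symmetries, then domain consistency
on $\symbreak(\Sigma,[X_1,\ldots,X_n])$ can be enforced in
$k^{\log_2k+O(1)}nd$ time. Unless $FPT=W[2]$, it cannot be enforced in time
polynomial in $k$, $n$ and $d$, even for abelian groups.
\end{theorem}
\myproof
Scan $X_1$ to $X_n$, keeping as the state the set $H$ of symmetries that fix
every value read so far. These are the symmetries whose rows have not yet
stopped. A value $a$ may be read iff $a\leq\sigma(a)$ for all $\sigma\in H$,
and the next state is $\{\sigma\in H\mid\sigma(a)=a\}$. Every state is a
subgroup of $\Sigma$. Adding a generator from outside a subgroup at least
doubles its size, so each subgroup is generated by at most $\log_2k$
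elements. There are thus at most $k^{\log_2k}$ states. Each transition is
computed in $k^{O(1)}$ time. A forward and a backward pass over the $n$
layers of states then find the values that occur in solutions \cite{pesant}.

For the lower bound, suppose we ask whether $q$ elements can hit the sets
$S_1,\ldots,S_N$. After at most doubling the universe, we may take it to be
$\{0,1\}^m$. For $1\leq j\leq q$ and $e\in\{0,1\}^m$, let
$[j,e]\in\mathbb{F}_2^{q+m}$ be the $j$th unit vector of length $q$ followed
by $e$. For each such vector $z$, create two values $z^-<z^+$. For
$\gamma\in\mathbb{F}_2^{q+m}$, let $\sigma_\gamma$ swap $z^-$ and $z^+$ if
$\gamma\cdot z=1$, and fix both otherwise. These value symmetries form an
abelian group of order at most $2^{q+m}$. The variables are
$Y_1,\ldots,Y_q,Z_1,\ldots,Z_N$, in this order, with
\[ \dom(Y_j)=\{[j,e]^-\mid e\in\{0,1\}^m\},\qquad
   \dom(Z_i)=\{[j,e]^+\mid 1\leq j\leq q,\ e\in S_i\}. \]
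Consider an assignment $Y_j=y_j^-$, $Z_i=z_i^+$. A symmetry can only raise
the value of a $Y_j$, and can only lower the value of a $Z_i$. So the row of
$\sigma_\gamma$ is violated iff $\gamma$ is orthogonal to every $y_j$ but
not to every $z_i$. The assignment is therefore a solution iff each $z_i$
lies in the span of $y_1,\ldots,y_q$. From the first $q$ coordinates,
$[j,e]$ lies in this span iff it equals $y_j$. Hence there is a solution iff
some $q$ elements hit every $S_i$. The instance has size $2^q$ times a
polynomial, so a polynomial propagator would put hitting set in $FPT$.
\myqed

\section{Other related work}

The closest earlier result is Theorem~7 of \cite{bessiere}. Walsh's survey
of the parameterized complexity of symmetry breaking \cite{walsh10} also
states it for value symmetries only. Lex-leader constraints for symmetries
that act on variables and values together were studied in \cite{walsh06}.
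There are efficient complete propagators for a single lexicographic ordering
constraint \cite{frisch} and for a chain of them \cite{chain}. For 0/1
variables and $k$ variable symmetries, van Doornmalen and Hojny reach the
fixpoint of the $k$ individual propagators in $O(nk)$ time \cite{dh}. They
note that this is incomplete, and give complete algorithms for a class of
cyclic groups. Katsirelos, Narodytska and Walsh prove that domain
consistency is NP-hard for \doublelex, which is \symbreak\ for the swaps of
adjacent rows and adjacent columns of a matrix \cite{knw}. They also show
that checking a complete assignment against all row and column symmetries is
fixed-parameter tractable in the number of rows. A different part of
\cite{bessiere}, on holes in domains, was developed by Gaspers and Szeider
\cite{gs}.

The discriminator is a Mal'tsev operation, and constraints that are all
closed under one such operation can be solved in polynomial time \cite{bd}.
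Lexicographic constraints are not closed under the discriminator. We use
Ramsey's theorem to find three assignments on which it happens to work.
Collecting witnesses, and bounding their number by a Ramsey argument, is
similar in spirit to the progressive algorithms of Fabia\'nski
{\it et al.} \cite{progressive}.

\section{Conclusions}

Complete propagation of lex-leader constraints remains fixed-parameter
tractable in the number of symmetries when these permute variables as well
as values. Two facts are responsible. The least solution draws on few values
of each variable. In addition, among many assignments that stop at
incomparable positions, some can be mixed into one that stops earlier. The
second fact holds for any $k$ lexicographic constraints over small domains.
For groups of value symmetries, propagation is quasi-polynomial, and is not
polynomial unless $FPT=W[2]$.

The main open question is the true dependence on $k$ in
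Theorem~\ref{thm:main}. We know of no obstacle to a bound of
$2^{k^{O(1)}}$. It would also be interesting to treat symmetries that
exchange variables with values.

\end{document}
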